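\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{algagain}{Theorem 1 (restated)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vo}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}
\title{Approximability of Wide Sparse Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well column-sparse packing and covering integer programs can be approximated when their right-hand sides are large. Suppose that $A$ has at most $k$ nonzeroes per column and that $A_{ij}\le b_i/W$ for all $i,j$. First, for $\ln k\ll W\ll k$ we find the exact leading term: the best ratio achievable in polynomial time is
\[1+(1+o(1))\sqrt{2\ln(k/W)/W}.\]
Second, for $W\ge k$ the best ratio is $1+\Theta(\sqrt k/W)$. Both statements hold for packing programs with arbitrary multiplicity constraints and for covering programs without them. The algorithms are randomized and round the naive LP; the lower bounds are NP-hardness results. The main tool is an unbiased rounding procedure with a Spencer-type error bound, whose leading constant is optimal and whose guarantee does not depend on the size of the matrix.
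\end{abstract}

\section{Introduction}
How well can a sparse integer program be approximated when each variable is small compared to the constraints it appears in? The optimum of the linear relaxation is then close to the integer optimum. We ask exactly how close an efficient algorithm can get.

A \emph{packing integer program} (PIP) has the form $\{\max cx: Ax\le b,\ 0\le x\le d,\ x\text{ integral}\}$, where the entries of $d$ are integers or $+\infty$. A \emph{covering integer program} (CIP) has the form $\{\min cx: Ax\ge b,\ x\ge0,\ x\text{ integral}\}$. All data are nonnegative and rational. A program is \emph{$k$-column-sparse} ($k$-CS) if each column of $A$ has at most $k$ nonzeroes, and it has \emph{width} $W$ if $A_{ij}\le b_i/W$ for all $i,j$. Our CIPs have no multiplicity constraints $x\le d$. With such constraints width is of no help, since free variables of bounded multiplicity can absorb almost all of each demand.

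The \emph{naive LP} drops the integrality requirement. We write $a_i$ for the $i$th row of $A$ and assume $k\ge2$. The ratio of a randomized algorithm refers to the expected value of its output, which is always feasible.

\subsection{Algorithms for Large Width}
Two kinds of guarantee were known. The first comes from randomized rounding. Srinivasan~\cite{Sr06} obtained ratio $1+O(\sqrt{\ln k/W})$ for CIPs with $W\ge\ln k$, and Chen, Harris and Srinivasan~\cite{CHS} refined this. For PIPs, Bansal et al.~\cite{BKNS} gave ratio $O(k^{1/\lfloor W\rfloor})$, and the results of Chekuri, Quanrud and Torres~\cite{CQT} give $1+O(\sqrt{\ln(kW)/W})$ at large width.

The second kind comes from iterated relaxation. Pritchard and Chakrabarty~\cite{PC} obtained ratio $1+2k/(W-k)$ for PIPs with $W>k$, so the error eventually decays like $1/W$. Our first result improves on both kinds.

\begin{theorem}\label{thm:alg}
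For every $\eps>0$ there are constants $C,C'$ such that, whenever $W\ge C\ln k$, the $k$-CS PIPs and CIPs of width $W$ have a randomized polynomial-time algorithm whose ratio against the naive LP is at most
\[1+(1+\eps)\sqrt{\frac{2\ln(k/W)}{W}}\quad\text{if }W\le k/C,\qquad\qquad 1+C'\,\frac{\sqrt k}{W}\quad\text{if }W>k/C.\]
\end{theorem}

Here $k$ and $W$ may be part of the input. The proof is in Section~\ref{sec:alg}.

\subsection{Hardness}
Pritchard and Chakrabarty observed that for PIPs with fixed $k\ge4$, ratio $1+o(1/W)$ is NP-hard. This leaves the dependence on $k$ open. For CIPs, the lower bounds of~\cite{CHS} match to first order when $W\ll\ln k$, but are off by a polynomial factor when $W\gg\ln k$. In Section~\ref{sec:hard} we show that Theorem~\ref{thm:alg} is best possible.

\begin{theorem}\label{thm:hard}
For every $\eps>0$ there are constants $C,C'>0$ such that, for all fixed $k\ge C$ and $W\ge C\ln k$, it is NP-hard to approximate $k$-CS PIPs of width $W$, and also $k$-CS CIPs of width $W$, within
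\[1+(1-\eps)\sqrt{\frac{2\ln(k/W)}{W}}\quad\text{if }W\le k/C,\qquad\qquad 1+\frac{\sqrt k}{C'W}\quad\text{if }W>k/C.\]
The matrix is $0$-$1$ in the first case and has entries in $\{0,1,2\}$ in the second.
\end{theorem}

Both reductions add up constraints taken from many copies of an exact cover instance of Feige's type~\cite{Fe98}. The second one mixes the copies with a Hadamard matrix, an idea of Charikar, Newman and Nikolov~\cite{CNN}.

\subsection{Rounding}
Theorem~\ref{thm:alg} rests on the following result, proved in Section~\ref{sec:round}.

\begin{theorem}\label{thm:round}
For every $\eps>0$ there is a constant $C_0$ with the following property. Let $A\in[0,1]^{m\times n}$ be $k$-CS, and let $x\in[0,1]^n$ satisfy $Ax\le W\vo$, where $W=\infty$ is allowed. Fix a sign $\sigma\in\{1,-1\}$ and row weights $\omega_i\ge0$. Put
\[U=\min\{W,k\},\qquad \Delta=(1+\eps)\sqrt{2U\ln(k/U)}+C_0(\sqrt U+\ln k).\]
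In expected polynomial time we can sample $X\in\{0,1\}^n$ such that
\begin{enumerate}
\item[(a)] $\E X=x$;
\item[(b)] $|a_i\cdot(X-x)|\le C_0k$ for every row $i$, always;
\item[(c)] the rows with $\sigma\,a_i\cdot(X-x)>\Delta$ have expected total weight at most $k^{-3}\sum_i\omega_i$.
\end{enumerate}
\end{theorem}

Part (b) is the guarantee of Beck and Fiala~\cite{BF81}, and the form of $\Delta$ is that of Spencer's theorem~\cite{Sp85}. The proof is a random walk in the style of~\cite{LM15}, and it borrows several devices:
\begin{itemize}
\item nearly isotropic steps and energy-corrected exponentials, from~\cite{BDG,BG17,Ba19};
\item the choice of a direction by a potential function, from~\cite{LRR};
\item most importantly, a second spectral condition that decorrelates the rows meeting one column, from Bansal and Jiang~\cite{BJ}, who use it to get discrepancy $O(\sqrt k)$ when $k\ge\log^2n$.
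\end{itemize}
We add two ingredients. A \emph{seniority rule} decides which rows to abandon, and removes all dependence on $n$. Weighting the spectral condition by the current risk of each row lets the argument run down to rows of variance about $\ln k$. Together with a careful schedule, this yields the constant $\sqrt2$.

\subsection{Other Work}
At width $1$, Brubach et al.~\cite{BSSX} give ratio $2k+o(k)$ for $k$-CS PIPs. For the special case of $k$-set packing the threshold was recently shown to be $(1/4+o(1))k$~\cite{HM,Hu}. We do not treat small width.

We understand that a proof of the Koml\'os conjecture was announced in 2026~\cite{GFL}. We have not checked it and do not use it. A polynomial-time version would give another route to the second case of Theorem~\ref{thm:alg}. Its error bound $O(\sqrt k)$ is too large for the first case, and it has no bearing on Theorem~\ref{thm:hard}.

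\subsection{Summary}
Table~\ref{tab} compares the results for packing; the new bounds are the same for covering. In the second range we determine the threshold only up to a constant factor in the term after the $1$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cc|c|}
\hline
width & earlier lower bound & earlier upper bound & threshold (this paper)\\ \hline
$\ln k\ll W\ll k$ & $\Omega(1/W)$ & $O(\sqrt{\ln k/W})$ & $(1+o(1))\sqrt{2\ln(k/W)/W}$\\
$W\ge k$ & $\Omega(1/W)$ & $O(\min\{k/W,\sqrt{\ln W/W}\})$ & $\Theta(\sqrt k/W)$\\ \hline
\end{tabular}
\caption{Approximation ratio minus one for $k$-CS PIPs of width $W$, for large $k$.}\label{tab}
\end{table}

\section{Rounding with the Optimal Constant}\label{sec:round}
We begin with an outline. The vector $x$ performs a random walk in the cube, and a variable is \emph{alive} while it is fractional. A row with many alive variables is held constant. After that the row is allowed to move, and it is held constant again whenever its \emph{risk}, an exponential function of its deviation, is at least $1$. The walk has room to move as long as the total risk is small compared to the number of alive variables. We enforce this by giving each column a budget.

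In a huge matrix some columns will exceed their budgets, and some rows must be abandoned. The columns still alive when a row starts to move may have been selected in a very unfavourable way. We therefore hold a row responsible only for itself and for the rows that start to move after it.

\subsection{The Walk}
Let $\delta=\min\{\eps/6,1/100\}$. In this section, constants hidden by $O(\cdot)$ depend only on $\delta$. For a constant $C_1$ chosen below, put
\[K=\frac4\delta,\quad \beta=\frac\delta8,\quad h=C_1\ln k,\quad \theta=\delta h,\quad V=\max\Big\{\min\{W,Kk\},\frac h{\delta^2}\Big\},\quad s_\ell=\delta^{2\ell}V.\]
Let $L\ge0$ be the largest integer with $s_{L+1}\ge h$. For $0\le\ell\le L$ define
\[p_\ell=\beta\,2^{-\ell-1}\min\Big\{1,\frac{s_{\ell+1}}k\Big\},\qquad \Lambda_\ell=\ln\frac1{p_\ell},\qquad \lambda_\ell=\sqrt{\frac{2\Lambda_\ell}{s_\ell}},\qquad \mu_\ell=\frac{(1+9\delta)\lambda_\ell^2}2.\]
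Provided $h\ge1$, we have $2^{L+1}\le V/h\le\max\{Kk,\delta^{-2}\}$. Hence $L$ and all $\Lambda_\ell$ are $O(\ln k)$, with a constant independent of $C_1$. Choose $C_1$ so that $2\Lambda_\ell\le h$, $\theta\ge1$ and $Kk\,e^{-\theta\beta}\le k^{-3}$. Then
\begin{equation}\label{eq:par}
\lambda_\ell\le\delta,\qquad \mu_\ell\le\delta\lambda_\ell,\qquad k\sum_{\ell=0}^L\frac{p_\ell}{s_{\ell+1}}\le\beta.
\end{equation}

For the current $x$, let $n_i$ be the number of alive variables in row $i$, and let $E_i=\sum_jA_{ij}^2x_j(1-x_j)$ be its \emph{energy}. Note that $E_i\le\min\{a_i\cdot x,\ n_i\}$.

Each row is \emph{waiting}, \emph{active}, \emph{retired} or \emph{failed}; initially all are waiting. An active row is in one of the \emph{epochs} $0,\dots,L$. For an active row $i$ in epoch $\ell$, let $D_i$ be the change in $a_i\cdot x$ since the epoch began, and define its \emph{risk} $R_i$ and scaled risk $y_i$ by
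\[R_i=p_\ell\exp\big(\sigma\lambda_\ell D_i+\mu_\ell(E_i-s_\ell)\big),\qquad y_i=R_i/s_{\ell+1}.\]
The \emph{burden} of this row is $y_i+\sum_{\ell'>\ell}p_{\ell'}/s_{\ell'+1}$. The burden of a waiting row is $\sum_{\ell'=0}^Lp_{\ell'}/s_{\ell'+1}$, and that of a retired or failed row is $0$.

When row $i$ becomes active we record the set $J_i$ of its alive variables. For $j\in J_i$, let $Y_{ij}$ be the total burden of the rows that contain $j$ and \emph{did not become active before $i$}. Row $i$ is one of them. The status of a row changes by the following rules, applied one at a time.
\begin{enumerate}
\item[R1.] A waiting row with $n_i\le Kk$ becomes active, in epoch $0$.
\item[R2.] An active row in epoch $\ell<L$ with $E_i\le s_{\ell+1}$ enters epoch $\ell+1$. An active row in epoch $L$ with $n_i\le s_{L+1}$ retires.
\item[R3.] An active row $i$ with $Y_{ij}\ge2\beta$ for some $j\in J_i$ fails.
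\end{enumerate}
The potential is $\Psi=\sum_i\omega_iF_i$, where $F_i$ is $k^{-3}$ for a waiting row, $0$ for a retired row, $1$ for a failed row, and
\[F_i=\sum_{j\in J_i}e^{\theta(Y_{ij}-2\beta)}\quad\text{for an active row.}\]

\begin{center}\fbox{\begin{minipage}{0.9\textwidth}
\textsc{SeniorityWalk}$(A,x,W,\sigma,\omega)$. Repeat the following.
\begin{enumerate}
\item Apply R1--R3 until none applies. If no variable is alive, return $X=x$.
\item Find a direction $u$ as in Lemma~\ref{lem:dir}, scaled so that $\|u\|_1=1$.
\item Let $t$ be the largest number at most $\delta/(4\theta)$ with $x+tu,\ x-tu\in[0,1]^n$.
\item Replace $x$ by $x+tu$ or $x-tu$, each with probability $1/2$.
\end{enumerate}
\end{minipage}}\end{center}
The direction $u$ will be orthogonal to all waiting rows. So a waiting row always satisfies $a_i\cdot x\le W$.

\subsection{Analysis}
\begin{lemma}\label{lem:rules}
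Applying a rule does not increase $\Psi$. If no rule applies and $r\ge1$ variables are alive, then the risks of the active rows sum to less than $2\beta r$.
\end{lemma}
\begin{proof}
A row that enters epoch $\ell$ has $E_i\le s_\ell$; for $\ell=0$ this is because $E_i\le\min\{W,Kk\}\le V$. So it enters with $R_i\le p_\ell$, and no rule increases any burden. When row $i$ becomes active, every other row counted in $Y_{ij}$ is still waiting. Hence $Y_{ij}\le\beta$ by~\eqref{eq:par}, and $F_i\le Kk\,e^{-\theta\beta}\le k^{-3}$. When a row fails, $F_i$ was at least $1$. This proves the first claim.

For the second, let $j$ be an alive variable that lies in some active row. Among the active rows containing $j$, let $i$ be the one that became active first. Then $j\in J_i$, and $Y_{ij}<2\beta$ counts every active row containing $j$. So the values $y_{i'}$ of these rows sum to less than $2\beta$. Since R2 does not apply, an active row $i'$ in epoch $\ell$ has $n_{i'}>s_{\ell+1}$, and so $R_{i'}\le n_{i'}y_{i'}$. Summing over the alive variables finishes the proof.
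\end{proof}

\begin{lemma}\label{lem:eig}
Let $H$ be positive semidefinite, let $\tau>0$, and let $d\ge0$ be a vector with $H_{jj}=0$ whenever $d_j=0$. Then $z^{\mathsf T}Hz\le\tau\sum_jd_jz_j^2$ on a subspace of codimension at most $\tau^{-1}\sum_{j:d_j>0}H_{jj}/d_j$.
\end{lemma}
\begin{proof}
Coordinates with $d_j=0$ appear on neither side. The matrix $(H_{jj'}/\sqrt{d_jd_{j'}})$ on the other coordinates is positive semidefinite. So the number of its eigenvalues above $\tau$ is at most its trace divided by $\tau$.
\end{proof}

We now describe the effect of a step. For an active row $i$ in epoch $\ell$ and a vector $u$ supported on the alive variables, put
\[g_{ij}=\sigma\lambda_\ell A_{ij}+\mu_\ell A_{ij}^2(1-2x_j),\qquad z_i=\sum_jg_{ij}u_j,\qquad q_i=\mu_\ell\sum_jA_{ij}^2u_j^2.\]
Moving to $x\pm tu$ multiplies $y_i$ by exactly $\exp(\pm tz_i-t^2q_i)$. By~\eqref{eq:par}, $|g_{ij}|\le(1+\delta)\lambda_\ell A_{ij}$.

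Let $w$ range over the pairs $(i,j)$ with $i$ active and $j\in J_i$. For such a pair, write $Y_w=Y_{ij}$, let $\alpha_w=\omega_ie^{\theta(Y_w-2\beta)}$ be its term in $\Psi$, and let $S_w$ be the set of active rows counted in $Y_w$. For each active row $i$ put $\nu_i=y_i\sum_{w:\,i\in S_w}\alpha_w$.

\begin{lemma}\label{lem:dir}
Suppose that no rule applies and $r\ge1$ variables are alive. There is a vector $u\ne0$, supported on the alive variables, that is orthogonal to every waiting row and every active row with $R_i\ge1$, and satisfies
\begin{equation}\label{eq:Q}
\theta\sum_w\alpha_w\Big(\sum_{i\in S_w}y_iz_i\Big)^2+(1+\delta)\sum_i\nu_iz_i^2\ \le\ \frac{2(1-\delta)^2}{1+\delta}\sum_i\nu_iq_i.
\end{equation}
\end{lemma}
\begin{proof}
We count linear conditions. Each waiting row has more than $Kk$ alive variables, so there are at most $r/K$ waiting rows. By Lemma~\ref{lem:rules}, at most $2\beta r$ rows have $R_i\ge1$.

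The first term of~\eqref{eq:Q} is a positive semidefinite form in $z$ with diagonal entries $\theta y_i\nu_i$. Apply Lemma~\ref{lem:eig} with $d=\nu$ and $\tau=\delta$. This term is then at most $\delta\sum_i\nu_iz_i^2$, subject to at most
\[\frac\theta\delta\sum_iy_i=h\sum_iy_i\le\sum_iR_i\le2\beta r\]
linear conditions on $z$, and hence on $u$.

Next view $\sum_i\nu_iz_i^2$ as a form in $u$, and apply Lemma~\ref{lem:eig} with $d$ equal to its diagonal and $\tau=1+\delta$. Subject to at most $r/(1+\delta)$ further conditions,
\[\sum_i\nu_iz_i^2\le(1+\delta)\sum_i\nu_i\sum_jg_{ij}^2u_j^2\le\frac{2(1+\delta)^3}{1+9\delta}\sum_i\nu_iq_i.\]
The total number of conditions is at most $r(\frac\delta4+\frac\delta2+\frac1{1+\delta})<r$, so some $u\ne0$ meets all of them. It satisfies~\eqref{eq:Q} because $(1+2\delta)(1+\delta)^4\le(1+9\delta)(1-\delta)^2$ for $\delta\le1/100$.
\end{proof}

Inequality~\eqref{eq:Q} asks for a nonzero vector in a known subspace at which one quadratic form is nonpositive. We find it by diagonalizing that form.

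\begin{lemma}\label{lem:super}
A step does not increase $\Psi$ in expectation.
\end{lemma}
\begin{proof}
Write $e^{a-b}=e^a-e^a(1-e^{-b})$ and expand both parts. This gives
\begin{equation}\label{eq:exp}
e^{a-b}\le1+a+\tfrac12(1+\delta)a^2-(1-\delta)b\qquad\text{for }|a|\le\delta/2,\ 0\le b\le\delta.
\end{equation}
Since $\|u\|_1=1$ we have $|z_i|,q_i\le1$. So by~\eqref{eq:exp}, with sums over $i\in S_w$, the step increases $Y_w$ by at most
\[\pm t\sum y_iz_i+t^2\sum y_i\big(\tfrac12(1+\delta)z_i^2-(1-\delta)q_i\big).\]
Using $\cosh a\le e^{a^2/2}$, the term $\alpha_w$ is multiplied in expectation by at most $e^{P_w-N_w}$, where
\[P_w=\frac{\theta t^2}2\Big(\theta\big(\textstyle\sum y_iz_i\big)^2+(1+\delta)\sum y_iz_i^2\Big),\qquad N_w=(1-\delta)\,\theta t^2\sum y_iq_i.\]
We have $\sum y_i\le Y_w\le1$, $\theta\ge1$ and $t\le\delta/(4\theta)$, so $P_w,N_w\le\delta/2$. A second use of~\eqref{eq:exp} gives $e^{P_w-N_w}\le1+(1+\delta)P_w-(1-\delta)N_w$. Finally, the inequality $\sum_w\alpha_w\big((1+\delta)P_w-(1-\delta)N_w\big)\le0$ is a multiple of~\eqref{eq:Q}.
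\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
A step of full length $t=\delta/(4\theta)$ increases $\|x\|_2^2$ in expectation by at least $t^2/n$. A shorter step makes some variable integral with probability at least $1/2$. So the expected number of steps is $O(n^2\ln^2k)$. The walk is a bounded martingale, which gives (a). A row does not change while it waits, and afterwards it has at most $Kk$ alive variables, which gives (b).

At the end every row is retired or failed, so $\Psi$ is the weight of the failed rows. By Lemmas~\ref{lem:rules} and~\ref{lem:super} its expectation is at most $k^{-3}\sum_i\omega_i$. To prove (c), it remains to show that every retired row has $\sigma a_i\cdot(X-x)\le\Delta$.

In epoch $\ell$, the value $D_i$ changes only in a step that starts with $R_i<1$, and it changes by at most $1$. Since $E_i\ge0$, throughout the epoch
\[\sigma D_i\le\frac{\Lambda_\ell+\mu_\ell s_\ell}{\lambda_\ell}+1=\Big(1+\frac{9\delta}2\Big)\sqrt{2\Lambda_\ell s_\ell}+1.\]
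After retirement the row changes by at most $s_{L+1}<h/\delta^2$. Put $\Lambda=\max\{0,\ln(k/V)\}$. Then $\Lambda_\ell\le\Lambda+O(\ell+1)$ and $\sqrt{s_\ell}=\delta^\ell\sqrt V$. Summing over the epochs,
\[\sigma a_i\cdot(X-x)\le(1+6\delta)\sqrt{2V\Lambda}+O(\sqrt V+\ln k).\]
There are three cases. If $V=h/\delta^2$, the right side is $O(\ln k)$. If $V=W<k$, then $V=U$. Otherwise $k\le V\le Kk$, so $\Lambda=0$ and $U=k$. In each case the right side is at most $\Delta$ for a suitable $C_0$.
\end{proof}

As is customary for such walks, we have counted operations on real numbers. Polynomially many bits suffice. Solving~\eqref{eq:Q} to that precision and rounding each iterate without bias perturbs the rows by exponentially small amounts and $\Psi$ by exponentially small relative amounts. The constants $C_0$ and $C_1$ absorb these errors.

\section{Approximation Algorithms}\label{sec:alg}
We scale the LP optimum, round it, and repair the few rows that are violated. A preliminary rounding removes very small coordinates, so that the repairs can be charged to the LP value.

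\begin{algagain}
For $W\ge C\ln k$, the $k$-CS PIPs and CIPs of width $W$ can be approximated within $1+(1+\eps)\sqrt{2\ln(k/W)/W}$ if $W\le k/C$, and within $1+C'\sqrt k/W$ otherwise.
\end{algagain}
\begin{proof}
Assume $\eps\le1$. Scale the rows so that $b=W\vo$; all entries of $A$ are then at most $1$. Let $x^*$ be an optimum of the naive LP. Take $C_0$ and $\Delta$ from Theorem~\ref{thm:round} with $\eps_1=\eps/10$ in place of $\eps$. For large $C$, the assumption $W\ge C\ln k$ gives $\Delta+2C_0+1\le\eps_1W/2$.

The \emph{preliminary rounding} of a vector $y\ge0$ applies Theorem~\ref{thm:round}, with $W=\infty$, to $ky-\lfloor ky\rfloor$, and returns $y'=(\lfloor ky\rfloor+X)/k$. Then $\E y'=y$, every row changes by at most $C_0$, and $y\le d$ implies $y'\le d$. Each $y'_j$ is a multiple of $1/k$, so $\lceil y'\rceil\le ky'$.

\emph{Packing.} Let $y=(1-(\Delta+C_0)/W)\,x^*$, so that $Ay'\le(W-\Delta)\vo$. Apply Theorem~\ref{thm:round} to $y'-\lfloor y'\rfloor$ with $\sigma=1$ and weights
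\[\omega_i=\sum_{j:A_{ij}>0}c_j\lceil y'_j\rceil,\qquad\text{for which}\quad\sum_i\omega_i\le k^2\,cy'.\]
Let $z=\lfloor y'\rfloor+X$. Then $z\le\lceil y'\rceil\le d$ and $\E z=y$. Only the rows in part (c) of the theorem can be violated, and each by at most $C_0k$.

Go through the rows. While row $i$ is violated, remove a unit of a variable in it that has the least $c_j/A_{ij}$. The removed units have total size at most $C_0k+1$, and they are the least dense part of a load exceeding $W$. So their profit is at most $(C_0k+1)\omega_i/W$. By (c), the expected loss over all rows is at most $(C_0+1)\,cy/W$. The expected profit is therefore at least
\[\Big(1-\frac{\Delta+2C_0+1}W\Big)\,cx^*.\]

\emph{Covering.} Let $W'=W+(1+\eps_1)\Delta\le(1+\eps_1)W$ and $y=((W'+C_0)/W)\,x^*$, so that $Ay'\ge W'\vo$. Scale down each row so that its value at $y'$ is exactly $W'$. Apply Theorem~\ref{thm:round} to the scaled matrix and $y'-\lfloor y'\rfloor$, with bound $W'$, sign $\sigma=-1$ and weights $\omega_i=\sum_{j:A_{ij}>0}c_jy'_j$. The threshold that the theorem gives for $W'$ is at most $(1+\eps_1)\Delta$. So $z=\lfloor y'\rfloor+X$ satisfies every original constraint except possibly those in part (c), and these are short by at most $C_0k$.

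For each such row, take the variable $j$ with the least $c_j/A_{ij}$; this ratio is at most $\omega_i/W$. Adding $\lceil C_0k/A_{ij}\rceil$ units of it satisfies the row and costs at most $(C_0k+1)\omega_i/W$. Since $\sum_i\omega_i\le k\,cy'$, the expected cost is at most
\[\Big(1+\frac{(1+\eps_1)\Delta+C_0}W\Big)\Big(1+\frac{C_0+1}W\Big)\,cx^*.\]

In both cases the ratio is at most $1+(1+2\eps_1)(\Delta+O(1))/W$. If $W>k/C$, then $\Delta=O(\sqrt k)$. If $C\ln k\le W\le k/C$, then $\sqrt W+\ln k$ is an arbitrarily small fraction of $\sqrt{W\ln(k/W)}$ for large $C$; to bound $\ln k$, consider $W\le\sqrt k$ and $W>\sqrt k$ separately. So $\Delta+O(1)\le(1+2\eps_1)\sqrt{2W\ln(k/W)}$, and the theorem follows.
\end{proof}

\section{Hardness of Wide Programs}\label{sec:hard}
We treat the two problems together, with $\sigma=1$ for packing and $\sigma=-1$ for covering. Given a set system and a nonnegative integer multiplicity for each set, the \emph{load} of an element is the total multiplicity of the sets containing it. An \emph{exact cover} gives every element load $1$.

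\subsection{Exact Cover with Large Variance}
We use the following form of the hardness of Label Cover, which comes from the PCP theorem and parallel repetition~\cite{Raz,Fe98}. An instance is a simple biregular bipartite graph with, for each edge $vu$, a map $\pi_{vu}$ from the labels of the left vertex $v$ to the labels of the right vertex $u$. A labelling $f$ satisfies the edge if $\pi_{vu}(f(v))=f(u)$. For every $\eta_0>0$, with degrees and label sets of size depending only on $\eta_0$, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most an $\eta_0$ fraction can.

\begin{lemma}\label{lem:base}
For every $\eta>0$ there are constants $q,r$ for which the following problem is NP-hard. The input is a set system whose elements are partitioned into blocks of size $q$. Each set has at most $r$ elements and each element lies in at most $r$ sets. The task is to distinguish two cases.
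\begin{enumerate}
\item[Yes:] There is an exact cover.
\item[No:] For any multiplicities there are numbers $\eta_u\ge0$, one per block and with average at most $\eta$, such that the load $Z_u$ of a uniformly random element of block $u$ satisfies $\E(Z_u-1)^2\ge\E Z_u-\eta_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take Label Cover with $\eta_0=(\eta/12)^2$. The block of a right vertex $u$ consists of all maps $e$ from the labels of $u$ to the neighbours of $u$. For each left vertex $v$ and label $l$ there is a set $(v,l)$. It contains the element $e$ in the block of a neighbour $u$ when $e(\pi_{vu}(l))=v$. If $f$ satisfies every edge, then the sets $(v,f(v))$ form an exact cover: the element $e$ of block $u$ is covered only by the one with $v=e(f(u))$.

Now suppose that at most an $\eta_0$ fraction of the edges can be satisfied, and fix multiplicities. For a right vertex $u$, let $m_{v\rho}$ be the total multiplicity of the sets $(v,l)$ with $\pi_{vu}(l)=\rho$. Then $Z_u=\sum_\rho m_{e(\rho),\rho}$ is a sum of independent nonnegative integer terms. Let $\kappa_u$ be the largest probability with which one of these terms is nonzero. Each term $m$ has $(\E m)^2\le\kappa_u\E m^2$, and so $\Var m\ge(1-\kappa_u)\E m$. Writing $\mu_u=\E Z_u$, we get
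\[\E(Z_u-1)^2\ge(1-\kappa_u)\mu_u+(\mu_u-1)^2.\]
For $\mu_u>3$ the right side is at least $\mu_u$. So we may take $\eta_u=3\kappa_u$ if $\mu_u\le3$, and $\eta_u=0$ otherwise.

To bound the average, give each $u$ a label $\rho$ attaining $\kappa_u$, and give each $v$ a uniformly random label among those of positive multiplicity, if any. Let $T=\eta_0^{-1/2}$. The number $\mu_u$ is the average, over the neighbours $v$ of $u$, of the total multiplicity at $v$. So if $\mu_u\le3$, at most a $3/T$ fraction of the neighbours have total multiplicity above $T$. In expectation, at least a $(\kappa_u-3/T)/T$ fraction of the edges at such a $u$ is then satisfied. Hence the average of $\eta_u$ is at most $3(T\eta_0+3/T)=\eta$.
\end{proof}

\subsection{Width at Most $k/C$}
Each constraint will add up the loads of $W$ elements, drawn at random from many copies of a block. In the Yes case every such sum equals $W$. In the No case the sums fluctuate with variance about $W$, and we include enough of them to see a deviation of about $\sqrt{2W\ln(k/W)}$.

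Loads in a CIP are unbounded, so we need a tail bound that tolerates this. We use Feige's inequality~\cite{Fe06}: a sum $S$ of independent nonnegative random variables, each of mean at most $1$, satisfies $\Pr[S<\E S+1]\ge1/13$.

\begin{lemma}\label{lem:tail}
For every $B\ge2$ and $0<\eps<1/2$ there is a constant $C_2$ such that the following holds for all $L\ge C_2$ and integers $W\ge C_2L$. Let $Z\ge0$ be a finitely supported random variable with
\[\mu=\E Z\le2,\qquad v=\Cov(Z,\min\{Z,B\})\ge1/2,\]
and if $\sigma=1$ assume also that $Z\le B$. Then the sum $S$ of $W$ independent copies of $Z$ satisfies
\[\Pr\big[\sigma(S-W\mu)\ge(1-\eps)\sqrt{2vWL}\,\big]\ge e^{-L}.\]
\end{lemma}
\begin{proof}
Let $\phi=\min\{Z,B\}$. Then $v-\Var\phi=(B-\E\phi)\,\E(Z-\phi)\ge0$. Put $\lambda=(1-\eps/2)\sqrt{2L/(vW)}$; for large $C_2$ we have $\lambda B\le\eps/2$. Change the law of each copy by the density $1+y$, where $y=\sigma\lambda(\phi-\E\phi)$. Call the resulting product measure $Q$, and let $G$ be the logarithm of its density.

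Under $Q$ each copy has mean $\mu+\sigma\lambda v$. Apply Feige's inequality to the copies of $Z/B$ if $\sigma=-1$, or of $1-Z/B$ if $\sigma=1$. With $Q$-probability at least $1/13$,
\[\sigma(S-W\mu)>\lambda vW-B\ge(1-\eps)\sqrt{2vWL},\]
where the last inequality holds for large $C_2$.

For $|y|\le1/2$ we have $(1+y)\ln(1+y)\le y+\frac12y^2(1+|y|)$ and $|\ln(1+y)|\le2|y|$. Therefore
\[\E_QG\le\tfrac12(1+\lambda B)\lambda^2vW\le(1-\eps/2)L,\qquad \Var_QG\le6\lambda^2vW\le12L.\]
By Chebyshev's inequality, for large $C_2$ we have $G\le(1-\eps/4)L$ except with $Q$-probability $1/26$. So the original probability of the event is at least $e^{-(1-\eps/4)L}/26\ge e^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} for $W\le k/C$]
We may assume that $\eps\le1$ and, by rounding it up, that $W$ is an integer. Let $\eps_0=\eps/10$. Take $q,r$ from Lemma~\ref{lem:base} with $\eta=\eps_0^2$, and put
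\[B=\max\{2q+1,r\},\qquad L=\ln\frac{k}{15qrW},\qquad\zeta=\sqrt{2L/W}.\]
For large $C$, Lemma~\ref{lem:tail} applies with $B$ and $\eps_0$, and also $\zeta\le\eps_0$ and $L\ge(1-\eps_0)\ln(k/W)$.

\emph{A family of tests.} Let $N$ be a multiple of $W$ between $2W^2e^L$ and $3W^2e^L$. A \emph{cell} is a pair in $[N]\times[q]$, and its first coordinate is its \emph{copy}. A \emph{test} is a set of $W$ cells from distinct copies. Call a nonnegative integer function on the cells \emph{admissible} if its value $Z$ at a uniformly random cell meets the hypotheses of Lemma~\ref{lem:tail}. A test \emph{catches} the function if the sum $S$ of its values on the test satisfies the event in that lemma.

Draw $M=\lceil6qNe^L\rceil$ sequences of $W$ independent uniform cells, and discard those that repeat a copy. A sequence is discarded with probability at most $W^2/N\le e^{-L}/2$. So each draw yields a test catching a given admissible function with probability at least $e^{-L}/2$. An admissible function has sum at most $2qN$, so there are at most $2^{3qN}$ of them. The probability that one of them is never caught is at most $2^{3qN}e^{-3qN}<1/2$.

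Each copy occurs in at most $7qWe^L$ draws in expectation. By the Chernoff bound, the probability that some copy occurs in more than $14qWe^L$ draws is at most $Ne^{-2We^L}<1/2$.

Fix an outcome avoiding both bad events, and add $qN/W$ further tests that partition the cells. The resulting family catches every admissible function, and each copy occurs in at most $15qWe^L=k/r$ tests. The family depends only on $k$, $W$ and $\eps$, so it can be built into the reduction.

\emph{The program.} Take $N$ copies of the set system from Lemma~\ref{lem:base}, with a variable for each set in each copy. For each block $u$, identify its elements in the $N$ copies with the cells. For each block and each test, require that the loads on the test sum to at most $W$ (packing) or at least $W$ (covering). For packing let $d=\vo$, so that all loads are at most $r\le B$. The objective is the sum of all loads. The matrix is $0$-$1$ and $k$-CS, and the width is $W$.

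Let $\mu(u)$ be the average load over the cells of block $u$. Up to a fixed factor, the objective is the average of $\mu(u)$ over all blocks. In the Yes case, using an exact cover in every copy is feasible and gives $\mu(u)=1$ for all $u$.

\emph{The No case.} Consider any feasible solution. The tests that partition the cells give $\sigma(1-\mu(u))\ge0$ for every $u$. Let $\eta(u)$ be the average of $\eta_u$ over the copies. By Markov's inequality, at least a $1-\eps_0$ fraction of the blocks have $\eta(u)\le\eps_0$. We claim that each such block has
\begin{equation}\label{eq:loss}
\sigma(1-\mu(u))\ge(1-4\eps_0)\zeta.
\end{equation}
We may assume $|1-\mu(u)|\le\zeta$, since otherwise there is nothing to prove.

Let $\psi(z)=(z-1)(\min\{z,B\}-1)$, which is nonnegative on the nonnegative integers. In each copy we have $\E\psi(Z_u)\ge\E Z_u-\eta_u$. If all loads of the block in that copy are at most $B$, this is Lemma~\ref{lem:base}. If the largest load is $z>B$, then $\E\psi(Z_u)\ge(z-1)(B-1)/q\ge z\ge\E Z_u$.

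Averaging over the copies, the load $Z$ of a random cell satisfies $\E\psi(Z)\ge\mu(u)-\eps_0$. Since $|\E\min\{Z,B\}-1|\le1$,
\[v=\Cov(Z,\min\{Z,B\})\ge\E\psi(Z)-|\mu(u)-1|\ge1-3\eps_0.\]
So the loads form an admissible function, and some test catches it. The sum $S$ on that test satisfies $\sigma(S-W)\le0$ by feasibility. Hence $\sigma(1-\mu(u))\ge(1-\eps_0)\sqrt v\,\zeta$, which gives~\eqref{eq:loss}.

The optima in the two cases therefore differ by a factor of at least $1+(1-5\eps_0)\zeta$. This exceeds the claimed bound.
\end{proof}

\subsection{Width Greater than $k/C$}
Here we raise the width with slack variables. They have coefficient $2$, so they cannot correct the parity of a load.

\begin{proof}[Proof of Theorem~\ref{thm:hard} for $W>k/C$]
Take $q,r$ from Lemma~\ref{lem:base} with $\eta=1/2$, and let $\mathcal E$ be the set of elements. A block in which every load is $1$ has $\eta_u\ge1$. So in the No case, any multiplicities leave at least $|\mathcal E|/(2q)$ elements with load different from $1$.

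Let $N$ be the largest power of two with $rN\le k$; we have $N\ge2$ for large $C$. Let $T$ be the least odd integer with $T\ge4W/N$. Since $W>k/C$, we have $T=O(W/k)$, with a constant depending on $C$.

Take $N$ copies of the set system, with an unbounded variable for each set in each copy. For each element $e$ and copy $p$, let $z_{ep}$ be the load, add an unbounded variable $s_{ep}$, and write
\[\rho_{ep}=z_{ep}+2s_{ep}-T.\]
Each row $H$ of an $N\times N$ Sylvester--Hadamard matrix splits $[N]$ by sign into two parts. For each $e$, each $H$ and each nonempty part $P$, impose the constraint $\sigma\sum_{p\in P}\rho_{ep}\le0$. Every such part has at least $N/2$ members, so the width is at least $TN/4\ge W$. Each variable is in at most $rN\le k$ constraints. With $\xi=1/(2\sqrt N)$, the objective is
\[\sum_{e,p}\big((1-\sigma\xi)z_{ep}+2s_{ep}\big).\]

In the Yes case, take an exact cover in every copy and $s_{ep}=(T-1)/2$. All $\rho_{ep}$ vanish, and the objective is $\Gamma=|\mathcal E|N(T-\sigma\xi)$.

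In the No case, consider a feasible solution with objective $\Gamma'$. Then
\[\sigma(\Gamma-\Gamma')=-\sigma\sum_{e,p}\rho_{ep}+\xi\sum_{e,p}(z_{ep}-1).\]
Fix $e$ and let $\rho_e=(\rho_{ep})_p$. The constraints for $H$ give $|H\cdot\rho_e|\le-\sigma\sum_p\rho_{ep}$. By orthogonality, some $H$ has $|H\cdot\rho_e|\ge\|\rho_e\|_2$. Whenever $z_{ep}$ is even, $\rho_{ep}$ is odd. If this happens for $o_e$ copies, then $\|\rho_e\|_2\ge\sqrt{o_e}\ge o_e/\sqrt N$. Therefore
\[\sigma(\Gamma-\Gamma')\ge\frac1{\sqrt N}\sum_{e,p}\Big([z_{ep}\text{ is even}]+\frac{z_{ep}-1}2\Big).\]
A summand is $0$ if $z_{ep}=1$, and at least $1/2$ otherwise. So $\sigma(\Gamma-\Gamma')\ge|\mathcal E|\sqrt N/(4q)$. Relative to $\Gamma$, the gap is at least $1/(8qT\sqrt N)=\Omega(\sqrt k/W)$.
\end{proof}

\section{Open Problems}
For $W\gg k$ we do not know the constant in front of $\sqrt k/W$, or whether it is the same for packing and covering. For $W=\Theta(k)$ one may hope for a limiting curve that joins the two ranges of Table~\ref{tab}.

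At the other extreme, the leading constant for $k$-CS PIPs of width $1$ with arbitrary profits remains open. The cited bounds place it between $1/4$ and $2$, and our methods say nothing about it.

\begin{thebibliography}{99}\small
\bibitem{Ba19} N.~Bansal. On a generalization of iterated and randomized rounding. STOC 2019.
\bibitem{BDG} N.~Bansal, D.~Dadush, S.~Garg. An algorithm for Koml\'os conjecture matching Banaszczyk's bound. SIAM J. Comput., 2019.
\bibitem{BG17} N.~Bansal, S.~Garg. Algorithmic discrepancy beyond partial coloring. STOC 2017.
\bibitem{BJ} N.~Bansal, H.~Jiang. Decoupling via affine spectral-independence: Beck--Fiala and Koml\'os bounds beyond Banaszczyk. Preprint, 2025.
\bibitem{BKNS} N.~Bansal, N.~Korula, V.~Nagarajan, A.~Srinivasan. On $k$-column sparse packing programs. arXiv:0908.2256.
\bibitem{BF81} J.~Beck, T.~Fiala. ``Integer-making'' theorems. Discrete Appl. Math., 1981.
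\bibitem{BSSX} B.~Brubach, K.~A.~Sankararaman, A.~Srinivasan, P.~Xu. Algorithms to approximate column-sparse packing problems. arXiv:1711.02724.
\bibitem{CNN} M.~Charikar, A.~Newman, A.~Nikolov. Tight hardness results for minimizing discrepancy. SODA 2011.
\bibitem{CQT} C.~Chekuri, K.~Quanrud, M.~R.~Torres. $\ell_1$-sparsity approximation bounds for packing integer programs. arXiv:1902.08698.
\bibitem{CHS} A.~Chen, D.~G.~Harris, A.~Srinivasan. Partial resampling to approximate covering integer programs. arXiv:1507.07402.
\bibitem{Fe98} U.~Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.
\bibitem{Fe06} U.~Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput., 2006.
\bibitem{GFL} S.~Guo, E.~X.~Fang, J.~Lu. Vector balancing and directional total variation. Preprint, 2026 (cited from memory).
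\bibitem{HM} M.~Hajiaghayi, D.~Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662.
\bibitem{Hu} M.~Hu, J.~Ma, J.~Wu, A.~Zhang, Y.~Chen. Almost tight bound for weighted $k$-set packing. arXiv:2612.06893.
\bibitem{LRR} A.~Levy, H.~Ramadas, T.~Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. IPCO 2017.
\bibitem{LM15} S.~Lovett, R.~Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput., 2015.
\bibitem{PC} D.~Pritchard, D.~Chakrabarty. Approximability of sparse integer programs. Algorithmica, 2011.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. SIAM J. Comput., 1998.
\bibitem{Sp85} J.~Spencer. Six standard deviations suffice. Trans. Amer. Math. Soc., 1985.
\bibitem{Sr06} A.~Srinivasan. An extension of the Lov\'asz local lemma, and its applications to integer programming. SIAM J. Comput., 2006.
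\end{thebibliography}
\end{document}
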